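# Optimal Interdiction of s-Clubs in Scale-Free Random Graphs

Claude

*Autonomous unpublished manuscript*

An *s-club* is a vertex set that induces a subgraph of diameter at most $s$. In $s$-club interdiction, a defender deletes vertices to shrink the largest $s$-club. We solve this problem asymptotically, for every fixed $s\ge2$, on $n$-vertex Chung–Lu random graphs with power-law exponent $\tau\in(2,3)$. For a budget of $n^\beta$ deletions, with at most two exceptional values of $\beta\in[0,1)$, we determine the optimal value within a factor $n^{o(1)}$. Deleting the vertices of largest degree is optimal within this factor, and for $s\ge3$ the exponent of the optimal value is discontinuous in $\beta$. Under a fixed penalty per deletion, we find a threshold at $\tau_s=3-1/(\lceil s/2\rceil+1)$. Above it, we determine the optimal value with its leading constant, and the relaxation that controls only balls (stars for $s=2$, edge stars for $s=3$) is asymptotically exact. For $s=2$ it is then exact with high probability. Below the threshold, this relaxation is off by a power of $n$, even after adding any $\exp(n^c)$ hereditary $s$-club constraints, for some $c>0$.

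*Key words:* network interdiction, clubs, power-law random graphs, phase transitions

## 1. Motivation

Groups whose members reach one another in a few steps can spread information quickly, and $s$-clubs are a standard model of such groups. Consider a platform that wants to break them up by suspending accounts. It could simply suspend the best connected accounts, or it could solve a bilevel optimization problem. To choose, it needs to know what a given number of suspensions can achieve and how much the simple rule loses.

Daemi et al. (2022) formulated this problem with a deletion penalty. Their algorithm starts from a master relaxation based on stars and edge stars, and generates further constraints as needed. On their second group of test networks, at most four further constraints were needed for $s=2$, while most instances with $s=3$ remained unsolved. As one possible reason for the contrast between the two cases, they suggested that large 2-clubs tend to look like stars, whereas large 3-clubs need not look like edge stars. They also cited power-law degree distributions in support of their choice of relaxation.

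This article studies these questions in a standard power-law random graph model. We determine how large an $s$-club survives optimal interdiction, give a nearly optimal policy, and identify when stars and edge stars suffice.

### 1.1. Background and Notations

For a vertex set $A$ of a graph $G=(V,E)$, let $N(A)$ be the set of vertices with a neighbor in $A$, and let $N[A]=A\cup N(A)$. The *ball* $B_j^G(A)$ consists of the vertices within distance $j$ of $A$. We write $G\setminus T$ for $G[V\setminus T]$ and $[b]$ for $\{1,\dots,b\}$.

Throughout, $s\ge2$ is fixed and $r=\lfloor s/2\rfloor$. The largest size of an $s$-club is denoted by $\bar\omega_s(G)$. It cannot increase under vertex deletion.

**Definition 1** (Daemi et al. 2022). For $H\subseteq S$, an $s$-club $S$ is *$H$-hereditary* if it remains an $s$-club after any subset of $H$ is deleted.

Attacks on hubs have mostly been studied through their effect on connectivity and distances (Albert et al. 2000, Bollobás and Riordan 2004, Eckhoff and Mörters 2014). Balashov et al. (2019) consider optimal attacks on component size. Hartung et al. (2015) observed that maximum 2-clubs of real networks are often stars.

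Two results are closest to ours. Janson et al. (2010) showed that the clique number of a power-law random graph with $2<\tau<3$ is $n^{(3-\tau)/2+o(1)}$, which is the case $s=1$ without interdiction. Van der Hofstad and Komjáthy (2017) determined typical distances when the degrees are truncated at a power of $n$. The description of neighborhood growth that we use comes from their work and from Chung and Lu (2002) and Norros and Reittu (2006). Typical distances do not determine the interdiction value, because a club may consist of atypical vertices and the defender chooses the deletions after seeing the graph.

### 1.2. Problem Statement

Fix $\tau\in(2,3)$ and $\kappa>0$. From now on, $G$ is the Chung–Lu graph on $V=[n]$ in which each pair $\{i,j\}$ is an edge independently with probability
$$p_{ij}=\min\{1,\kappa w_iw_j/n\},\qquad w_i=(n/i)^{1/(\tau-1)}.$$
We call $w_i$ the *weight* of $i$ and write $w(A)=\sum_{i\in A}w_i$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$.

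We consider the problem with a budget $b$ and the problem with a fixed penalty $\alpha>0$:
$$F_s(b)=\min_{|T|\le b}\bar\omega_s(G\setminus T),\qquad z_{s,\alpha}=\min_{T\subseteq V}\{\bar\omega_s(G\setminus T)+\alpha|T|\}.$$

For even $s$, let $\rho_s(G)$ be the largest size of a ball $B_r^G(v)$. For odd $s$, let it be the largest size of $B_r^G(\{u,v\})$, where $u$ and $v$ are equal or adjacent. These sets are $s$-clubs, so the *ball relaxation*
$$z^{\rm ball}_{s,\alpha}=\min\{\theta+\alpha|T| : T\subseteq V,\ \theta\ge\rho_s(G\setminus T)\}\tag{1}$$
is a lower bound on $z_{s,\alpha}$. For $s=2$ it is the integer master problem of Daemi et al. with all star constraints. For $s=3$ it also includes all edge star constraints. Their algorithm strengthens the master problem with *hereditary constraints*
$$\theta\ge|S|-|T\cap H|-|S|\,|T\cap(S\setminus H)|,\tag{2}$$
where $S$ is an $H$-hereditary $s$-club. Imposing all of them gives the value $z_{s,\alpha}$.

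### 1.3. Our Contributions

We prove the following results for the model of Section 1.2.

(a) We determine the exponent of $F_s(b)$ for all but at most two budget exponents, and show that deletion by degree attains it (Theorem 1). The case $b=0$ gives the exponent of the $s$-club number for every $s\ge2$.

(b) For budget exponents above an explicit threshold, we describe all large surviving $s$-clubs and determine $F_s(b)$ within a factor $1+o(1)$ (Theorem 2).

(c) We locate a phase transition in the penalized problem (Theorem 3). For $\tau>\tau_s$, relaxation (1) is asymptotically exact. For $\tau<\tau_s$, closing its gap takes more than $\exp(n^c)$ constraints (2). The thresholds for the two cases used in practice are $\tau_2=5/2$ and $\tau_3=8/3$.

Section 2 presents the result for budgets, and Section 3 develops the structural facts behind it. Section 4 treats the ball relaxation, and Section 5 concludes. The proofs are in Appendix A.

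## 2. The Value of an Interdiction Budget

Put $\sigma=\tau-2$ and $\lambda=3-\tau$, so that $\sigma+\lambda=1$. Deleting the $n^\beta$ heaviest vertices leaves a maximum weight of order $n^d$, where
$$d=\frac{1-\beta}{\tau-1}.$$
For $k\ge0$ define
$$d_k=\frac1{2+(k-1)\lambda},\qquad \beta_k=k\lambda d_k=1-(\tau-1)d_k.$$
Thus $d_0=1/(\tau-1)$ and $\beta_0=0$, and $\beta<\beta_k$ if and only if $d>d_k$. For $d\in(0,d_0]$, define $x_k=x_k(d)$ by $x_1=1/2$ and, for $k\ge2$,
$$x_k=\begin{cases}\dfrac{1-(k-1)\lambda d}{2},& d\le d_{k-2},\\[2mm] \sigma x_{k-2},& d>d_{k-2}.\end{cases}\tag{3}$$
Informally, $n^{x_k}$ is the weight at which two typical vertices come within distance $k$ after the deletions.

Let $T_b$ be a set of $b$ vertices of largest degree in $G$.

**Theorem 1.** *Fix $\beta\in[0,1)$ with $\beta\ne\beta_s$, and with $\beta\ne\beta_{s-2}$ if $s\ge3$. If $b+1=n^{\beta+o(1)}$, then w.h.p. both $F_s(b)$ and $\bar\omega_s(G\setminus T_b)$ equal $n^{\gamma_s(\beta)+o(1)}$, where*
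$$\gamma_s(\beta)=\begin{cases}1-x_s,&\beta\le\beta_{s-2},\\ \max\{(1+(r-1)\lambda)d,\ 1-(\tau-1)x_s\},&\beta_{s-2}<\beta<\beta_s,\\ (1+(r-1)\lambda)d,&\beta>\beta_s.\end{cases}$$

The three expressions correspond to three kinds of $s$-clubs:

- A ball around a surviving hub has exponent $(1+(r-1)\lambda)d$.
- A *core*, consisting of most vertices of weight above $n^{x_s}$, has exponent $1-(\tau-1)x_s$.
- A core of smaller diameter, together with surrounding layers of neighbors, has exponent $1-x_s$.

Taking $b=0$ gives the following result.

**Corollary 1.** *W.h.p., $\bar\omega_s(G)=n^{1-\sigma^r/(\tau-1)+o(1)}$ for even $s$, and $\bar\omega_s(G)=n^{1-\sigma^r/2+o(1)}$ for odd $s$.*

In particular, the 2-club number has the same exponent $1/(\tau-1)$ as the maximum degree. The 3-club number has the strictly larger exponent $(4-\tau)/2$, so it exceeds the size of every edge star by a power of $n$.

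**Remark 1.** The exponent $\gamma_s$ has jumps. For $s\ge3$, its left limit at $\beta_{s-2}$ is $1-\sigma d$. Both terms of its right limit are smaller, since $\tau>2$ and $(1+\sigma+(r-1)\lambda)d_{s-2}=d_{s-2}/d_{r-1}<1$. At $\beta_s$ the core term equals $s\lambda d$, so there is a jump there exactly when $\tau<\tau_s$. For example, if $\tau=5/2$, then
$$\gamma_3(\beta)=\begin{cases}3/4,&0\le\beta<1/4,\\ 3/4-\beta/2,&1/4<\beta<1/2,\\ 2(1-\beta)/3,&1/2<\beta<1.\end{cases}$$
No policy with $n^{1/4-\varepsilon}$ deletions lowers the exponent at all, while $n^{1/4+\varepsilon}$ deletions lower it from $3/4$ to less than $5/8$.

## 3. Locating Large s-Clubs

For $d\in(0,d_0]$ let $V_d=\{i:w_i\le n^d\}$, and for $x\in(0,d_0)$ let $L(x)=\{i:w_i\ge n^x\}$.

### 3.1. Clubs That Remain After Hub Deletion

Fix $d$. The growth of neighborhoods in $V_d$ is governed by the increasing bijection $f:[0,1]\to[0,1]$ given by
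$$f(y)=\min\{y/\sigma,\ y+\lambda d,\ 1-\sigma(1-y)\}.\tag{4}$$
The three terms attain the minimum on $[0,\sigma d]$, $[\sigma d,1-d]$ and $[1-d,1]$, respectively. We have $f(y)\ge y$, and we write $f^j$ for the $j$th iterate.

**Lemma 1.**

(i) *For $y,y'\in[0,1]$, the numbers $f(y)+y'-1$ and $y+f(y')-1$ have the same sign. In particular, $f(1-f(y))=1-y$.*

(ii) *The number $x_k$ is the unique solution of $x+f^{k-1}(x)=1$, and $x_k-d$ has the sign of $d_k-d$.*

(iii) *$f^{r-1}(d)\le1-x_s$.*

Fix a nonrandom set $R\subseteq V_d$ of *relays*. For $U\subseteq V$ define
$$B_0(U;R)=U,\qquad B_{j+1}(U;R)=B_j(U;R)\cup\big(N(B_j(U;R))\cap R\big).$$
If $U\subseteq R$, these are the balls of $G[R]$. Two vertices are *close* if they are joined by a path of length at most $s$ whose internal vertices are relays.

**Lemma 2.** *Fix $y\in[0,1]$, and let $U$ be a nonrandom set with $w(U)=O(n^y)$. With probability $1-n^{-\omega(1)}$, the following holds for every $j\le s$. If all vertices of $B_i(U;R)\setminus U$ have weight at most $n^{f^i(y)}$ for each $i\le j$, then*
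$$w(B_j(U;R))=\tilde O(n^{f^j(y)})\quad\text{and}\quad|B_{j+1}(U;R)|=\tilde O(n^{f^j(y)}).$$
*The hypothesis on weights is automatic if $y\ge d$.*

Call a vertex $v$ *$x$-light* if $w(B_j(v;R))\le n^{f^j(x)}$ for $0\le j\le r$. The next lemma is the main step in our upper bounds. It applies to all sets at once, including those chosen after $G$ is seen.

**Lemma 3.** *Fix $x\in(0,x_s(d))$. There is a constant $C$ such that w.h.p. the following holds. For every nonempty set $K$ of pairwise close $x$-light vertices, some vertex belongs to $B_r(v;R)$ for at least $|K|/C$ vertices $v\in K$.*

The proof uses Ramsey's theorem to reduce to a bounded equidistant configuration, in the spirit of the theory of nowhere dense graphs (Nešetřil and Ossona de Mendez 2012).

### 3.2. Clubs That Survive Every Policy

For the lower bounds, we need expansion properties that hold for all deletion sets at once. Part (iii) below uses the standard device of removing a maximal nonexpanding set; see Krivelevich (2019).

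**Lemma 4.** *Each of the following statements holds w.h.p.*

(i) *Any disjoint nonempty sets $A,B$ with $\sum_{i\in A,j\in B}p_{ij}\ge3(|A|+|B|)\log n$ are joined by an edge of $G$.*

(ii) *For fixed $x\in(0,d_0)$, every $A\subseteq L(x)$ satisfies $|N(A)|\ge\kappa|A|n^x/8$.*

(iii) *Fix $d\in(0,1/2)$ and put $h=|L(d)|$. Let $\Gamma$ be a random graph on $L(d)$ whose edges appear independently, each with probability at least $\kappa n^{2d-1}/3$. For every $Z\subseteq V$ with $|Z|\le h/4$, there is $W\subseteq L(d)\setminus Z$ with $|W|\ge h/2$ such that, for all nonempty $A\subseteq W$ and $j\le s$,*
$$|B_j^{\Gamma[W]}(A)|=\tilde\Omega\big(\min\{|A|n^{j\lambda d},h\}\big).$$

The lack of heredity creates a further difficulty. A deletion can separate a pair of vertices in a core, and discarding that pair can separate other pairs. The next lemma shows that this cascade stops early.

**Lemma 5.** *Fix $2\le k\le s$, $d\in(d_k,d_{k-2})$, and $x$ in the nonempty interval $(x_k(d),\min\{d,1-d\})$. W.h.p., for every $T$ with $|T|\le|L(d)|/20$, the set $L(x)\setminus T$ contains a $k$-club of size at least $3|L(x)|/4$.*

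## 4. Strength of the Ball Relaxation

### 4.1. Sharp Asymptotics for Large Budgets

For a budget $b\ge1$ define
$$D=(n/b)^{1/(\tau-1)},\qquad \mu=\frac{\tau-1}{\sigma},\qquad \nu=\frac{\kappa(\tau-1)}{\lambda}D^\lambda,\qquad \varphi(b)=\kappa\mu D\nu^{r-1}.$$
Let $\chi=1$ for even $s$ and $\chi=2$ for odd $s$. Then $\chi\varphi(b)=\Lambda(n/b)^q$, where
$$q=\frac{1+(r-1)\lambda}{\tau-1},\qquad \Lambda=\frac{\chi\,\kappa^r(\tau-1)^r}{\sigma\lambda^{r-1}}.$$

**Proposition 1.** *Fix $\beta\in(\beta_s,1)$ and $\varepsilon>0$. Let $b=n^{\beta+o(1)}$ and $G'=G\setminus[b]$. W.h.p., every ball $B_r^{G'}(v)$ has at most $(1+o(1))\varphi(b)$ vertices, and every $s$-club $K$ of $G'$ with $|K|\ge\varepsilon\varphi(b)$ has the following form.*

(i) *If $s$ is even, then $G[K]$ has radius at most $r$.*

(ii) *If $s$ is odd, then $K$ contains a clique $J$ with $|K\setminus B_r^{G'}(J)|<\varepsilon\varphi(b)$.*

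For odd $s$, it therefore helps to destroy triangles as well as hubs. Let $T_b^+=T_b$ for even $s$. For odd $s$, obtain $T_b^+$ from $T_b$ by adding one vertex of each triangle of $G\setminus T_b$.

**Theorem 2.** *Fix $\beta\in(\beta_s,1)$ and let $b=n^{\beta+o(1)}$. W.h.p., $|T_b^+|=(1+o(1))b$, and each of*
$$F_s(b),\qquad\min_{|T|\le b}\rho_s(G\setminus T),\qquad\bar\omega_s(G\setminus T_b^+)$$
*equals $(1+o(1))\Lambda(n/b)^q$.*

### 4.2. A Threshold for the Penalized Problem

The function $\Lambda(n/b)^q+\alpha b$ is minimized at
$$b^*=(q\Lambda/\alpha)^{1/(1+q)}\,n^{\beta^*},\qquad\beta^*=\frac q{1+q}.$$
We have $\beta^*>\beta_s$ if and only if $1+(r-1)\lambda>s\lambda$, that is, if and only if
$$\tau>\tau_s:=3-\frac1{\lceil s/2\rceil+1}.$$

**Theorem 3.** *Fix $\alpha>0$.*

(a) *If $\tau_s<\tau<3$, then w.h.p. both $z_{s,\alpha}$ and $z^{\rm ball}_{s,\alpha}$ equal*
$$(1+o(1))\,\alpha(1+1/q)\,b^*,$$
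*and the policy $T^+_{\lceil b^*\rceil}$ is optimal within a factor $1+o(1)$. If also $s=2$, then w.h.p. $z_{2,\alpha}=z^{\rm ball}_{2,\alpha}$, and every optimal deletion set of (1) is an optimal interdiction policy.*

(b) *If $2<\tau<\tau_s$, then w.h.p. both $z_{s,\alpha}$ and the cost of the best policy of the form $T_b$ equal $n^{\beta_s+o(1)}$. Moreover, there is a constant $c>0$ such that w.h.p. every problem obtained from (1) by adding at most $\exp(n^c)$ constraints (2) has optimal value at most $n^{-c}z_{s,\alpha}$.*

**Remark 2.** The constraints in part (b) may be chosen with full knowledge of $G$, and the deletion decisions remain integral. The bound therefore applies to every separation rule for (2). For $5/2<\tau<8/3$, both behaviors occur on the same graph. The initial star relaxation solves 2-club interdiction exactly, while closing the gap for 3-clubs takes more than $\exp(n^c)$ hereditary constraints.

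## 5. Conclusions

In Chung–Lu graphs with $2<\tau<3$, deletion by degree attains the optimal exponent for $s$-club interdiction at every noncritical budget exponent and under every fixed penalty. For $\tau>\tau_s$, the ball relaxation gives an asymptotically matching lower bound for the penalized problem. For $\tau<\tau_s$, the optimal cost is set by the need to destroy a core, which polynomially many hereditary constraints cannot capture.

Our results are asymptotic and make no claim about particular benchmark networks. We leave open the behavior at the critical budgets, the strength of (1) at $\tau=\tau_s$, and the extension to models with clustering.

## Appendix A: Proofs of Technical Results

### A.1. Standard Estimates

For $t\ge1$, exactly $\lfloor nt^{-(\tau-1)}\rfloor$ vertices have weight at least $t$. Comparison with integrals gives
$$\sum_{w_i>t}w_i=O(nt^{-\sigma}),\qquad\sum_{w_i\le t}w_i^2=O(nt^\lambda),\qquad(1-o(1))\mu n\le w(V)\le\mu n.\tag{5}$$

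Let $X$ be a sum of independent variables with values in $[0,M]$. For $m\ge\mathbb EX$ and $0<\xi\le1$, Bernstein's inequality gives
$$\Pr(|X-\mathbb EX|\ge\xi m)\le2\exp(-\xi^2m/(3M)).\tag{6}$$
In particular, $X\le2\mathbb EX+M\log^2n$ with probability $1-n^{-\omega(1)}$. Bounds with this failure probability may be applied to polynomially many sums at once.

The vertices of weight above $n/(\kappa w_1)$ have total weight $o(n)$, so $\mathbb E\deg(i)=(1-o(1))\kappa\mu w_i$ uniformly in $i$. By (6), w.h.p. $\deg(i)=(1+o(1))\kappa\mu w_i$ whenever $w_i\ge\log^3n$, and all other degrees are $O(\log^3n)$.

Now fix $\varepsilon\in(0,1)$, and let $b+1=n^{\beta+o(1)}$ with $\beta<1$. It follows that w.h.p. every $i\le(1-\varepsilon)b$ has larger degree than every $j>b$. Hence
$$T_b\supseteq[\lfloor(1-\varepsilon)b\rfloor].\tag{7}$$

### A.2. Proof of Lemma 1

(i) By (4), the sign of $f(y)+y'-1$ is the smallest of the signs of
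$$y+\sigma y'-\sigma,\qquad y+y'+\lambda d-1,\qquad\sigma y+y'-\sigma.$$
This list is symmetric in $y$ and $y'$. Taking $y'=1-f(y)$ gives the identity.

(ii) The statement about signs follows from (3) by induction, and uniqueness follows from monotonicity. The equation is clear for $k=1$.

Suppose $k\ge2$ and $d\le d_{k-2}$. Then $x_k\ge\sigma d$ and $x_k+(k-2)\lambda d=1-x_k-\lambda d\le1-d$. Each of the first $k-1$ applications of $f$ therefore adds $\lambda d$, and the equation holds.

Suppose $d>d_{k-2}$. Then $k\ge3$ and $x_{k-2}<d$, so $f(x_k)=x_{k-2}$. By induction $f(x_k)+f^{k-2}(x_k)=1$, and (i) gives the equation.

(iii) Let $y=f^{r-1}(x_s)$. Since $2r-1\le s-1$, parts (i) and (ii) give $y+f(y)\le1$. On the other hand, $(1-d)+f(1-d)=2-(1+\sigma)d\ge1$. Hence $f^{r-1}(x_s)+d\le1$. Applying (i) repeatedly gives $x_s+f^{r-1}(d)\le1$. □

### A.3. Proof of Lemma 2

Reveal the balls by breadth-first search. Suppose the current ball $B$ has weight $\tilde O(n^{y'})$. Conditionally on the search so far, each $v\in R\setminus B$ joins the next ball independently, with probability at most $\min\{1,\kappa w(B)w_v/n\}$. By (5) and (6), the next ball has $\tilde O(n^{y'})$ vertices.

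Let $X$ be the total weight of those new vertices whose weight is at most $n^{f(y')}$. We claim that $\mathbb EX=\tilde O(n^{f(y')})$. There are three cases, and each follows from (5).

- If $f(y')=y'/\sigma$, then $\mathbb EX=\tilde O(n^{y'+\lambda y'/\sigma})=\tilde O(n^{y'/\sigma})$.
- If $f(y')=y'+\lambda d$, the claim follows because relays have weight at most $n^d$.
- If $f(y')=1-\sigma(1-y')$, split the sum at weight $t=n^{1-y'}$. This gives $\mathbb EX=\tilde O(n^{y'}t^\lambda+nt^{-\sigma})=\tilde O(n^{f(y')})$.

The summands of $X$ are at most $n^{f(y')}$, so (6) gives $X=\tilde O(n^{f(y')})$. Under the hypothesis on weights, $X$ accounts for all new vertices. Induction on $j$ completes the proof. □

### A.4. Proof of Lemma 3

Put $y_j=f^j(x)$. By Lemma 1, there is $\delta>0$ such that
$$y_i+y_j\le1-\delta\qquad\text{whenever }i+j\le s-1.\tag{8}$$
In this proof, all paths have their internal vertices in $R$, and distances refer to such paths.

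Fix an integer $k>1+2/\delta$. Call distinct $x$-light vertices $v_1,\dots,v_k$ a *configuration* if their pairwise distances all equal some $\ell\le s$ and, when $\ell$ is even, shortest paths between them can be chosen with distinct midpoints.

*Step 1: w.h.p. there is no configuration.* Fix $v_1,\dots,v_k$ and $\ell$, and put $j=\lfloor(\ell-1)/2\rfloor$. Run the $k$ searches to depth $j$. This reveals only pairs with an end in $\bigcup_aB_{j-1}(v_a;R)$, where $B_{-1}=\emptyset$.

In a configuration, the balls $B_j(v_a;R)$ are disjoint because $2j<\ell$, and each has weight at most $n^{y_j}$. Condition on an outcome of the searches with these properties, and let $\Sigma_a=B_j(v_a;R)\setminus B_{j-1}(v_a;R)$.

If $\ell=2j+1$, every two of the sets $\Sigma_a$ must be joined by an edge. These events concern disjoint sets of unrevealed pairs. By (8), each has probability at most $\kappa n^{2y_j-1}\le\kappa n^{-\delta}$.

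If $\ell=2j+2$, the midpoint chosen for $v_a$ and $v_{a'}$ has neighbors in both $\Sigma_a$ and $\Sigma_{a'}$. It lies in none of the $k$ balls of radius $j$, since otherwise two of the $k$ vertices would be at distance less than $\ell$. It is a relay and belongs to $B_{j+1}(v_a;R)$ with $j+1\le r$. Its weight is therefore at most $t=n^{\min\{d,y_{j+1}\}}$.

Distinct midpoints involve disjoint sets of unrevealed pairs. A union bound over the choices of midpoints thus gives, for each pair $a,a'$, a factor of at most
$$\sum_{w_u\le t}\big(\kappa n^{y_j-1}w_u\big)^2=O\big(n^{2y_j-1+\lambda\min\{d,y_{j+1}\}}\big).$$
By (4), the difference $y_{j+1}-y_j$ equals $\lambda y_{j+1}$, $\lambda d$, or $\lambda(1-y_j)$. By (8), $1-y_j>y_{j+1}$. In every case, $y_j+\lambda\min\{d,y_{j+1}\}\le y_{j+1}$. The factor is therefore $O(n^{y_j+y_{j+1}-1})=O(n^{-\delta})$.

The expected number of configurations is $O(n^{k-\delta k(k-1)/2})=o(1)$.

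*Step 2: sampling.* Assume that there is no configuration. By Ramsey's theorem, there is $m$ such that every $s$-coloring of the pairs of an $m$-set contains a monochromatic $k$-set. Put $C=m^3$, and suppose that $K$ violates the conclusion. Since $v\in B_r(v;R)$, we have $|K|>C$.

Fix a shortest path for every pair in $K$, and then sample $m$ vertices of $K$ independently and uniformly. Two given samples coincide with probability less than $1/C$. If two samples are at even distance, their midpoint lies in the radius-$r$ ball of a given third sample with probability less than $1/C$. There are fewer than $m^3$ events of these two kinds, so some outcome avoids them all.

In this outcome, different pairs have different midpoints, because a midpoint lies in the radius-$r$ balls of both ends of its path. Coloring the pairs by distance now produces a configuration, a contradiction. □

### A.5. Proof of Lemma 4

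(i) A given pair $A,B$ fails with probability at most $n^{-3(|A|+|B|)}$. There are at most $n^{|A|+|B|}$ pairs of given sizes, so a union bound applies. This argument works for any graph with independent edges.

(ii) Since $|A|n^{x-1}\le n^{-\sigma x}=o(1)$, each of the at least $n/2$ vertices outside $L(x)$ belongs to $N(A)$ independently, with probability at least $\kappa|A|n^{x-1}/2$. By (6), the assertion fails for $A$ with probability $\exp(-\Omega(|A|n^x))$. Take a union bound over nonempty $A$.

(iii) Put $m=\lceil18\kappa^{-1}n^{1-2d}\log n\rceil$ and $g=h/(10m)=\Theta(n^{\lambda d}/\log n)$. As in (i), w.h.p. any two disjoint $m$-sets are joined in $\Gamma$. All neighborhoods below are taken in $\Gamma$.

Given $Z$, choose a largest $X\subseteq L(d)\setminus Z$, possibly empty, with $|X|\le2m$ and $|N[X]\setminus Z|\le g|X|$. If $|X|\ge m$, then $|N[X]\setminus Z|>3h/4-m>2gm$, which is impossible. Hence $|X|<m$, and $W=L(d)\setminus(Z\cup X)$ has at least $h/2$ vertices.

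For nonempty $A\subseteq W$ with $|A|\le m$, the choice of $X$ gives $|N[X\cup A]\setminus Z|>g(|X|+|A|)$. Thus $|N[A]\cap W|>g|A|$. Consequently every $A\subseteq W$ satisfies $|N[A]\cap W|\ge g\min\{|A|,m\}$. Iterating gives $|B_j^{\Gamma[W]}(A)|\ge\min\{g^j|A|,h/10\}$. □

### A.6. Proof of Lemma 5

We have $\sigma d<x_k<d$ and $x_k\le(1-\lambda d)/2<1-d$, so the interval for $x$ is nonempty. Put $h=|L(d)|$ and $p=\kappa n^{x+d-1}/3$. Then $ph=\Theta(n^{x-\sigma d})$ grows as a power of $n$.

Consider the following independent random objects.

- For each $u\in L(x)$, a set $A_u$ that contains each vertex of $L(d)\setminus\{u\}$ independently with probability $p$.
- If $k\ge3$, in which case $d<1/2$, a random graph $\Gamma$ on $L(d)$ with edge probability $\kappa n^{2d-1}/3$. If $k=2$, let $\Gamma$ have no edges.

Form the union of $\Gamma$ and all edges from $u$ to $A_u$. Each pair $\{i,j\}$ appears independently with probability at most $p_{ij}$, so we may couple this union as a subgraph of $G$.

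For $k\ge3$, condition on a graph $\Gamma$ satisfying Lemma 4(iii), and fix a corresponding set $W_Z$ for every $Z$ with $|Z|\le h/4$. For $k=2$, put $W_Z=L(d)\setminus Z$. An ordered pair $(u,v)$ of distinct vertices of $L(x)$ *fails for $Z$* if
$$A_v\cap B_{k-2}^{\Gamma[W_Z]}(A_u\cap W_Z)=\emptyset.$$
A pair that does not fail is joined by a walk of length at most $k$ with internal vertices in $L(d)\setminus Z$.

Fix $Z$, $u$ and $v$. Except with probability $\exp(-\Omega(ph))$, we have $|A_u\cap W_Z|\ge ph/5$. Given such a set $A_u$, the expected size of the displayed intersection is
$$\tilde\Omega\big(\min\{p^2h\,n^{(k-2)\lambda d},\,ph\}\big)=\tilde\Omega\big(\min\{n^{2x-1+(k-1)\lambda d},\,n^{x-\sigma d}\}\big).$$
Both exponents are positive, so the pair fails with probability at most $\exp(-n^\delta)$ for a fixed $\delta>0$.

For fixed $Z$, the failures of disjoint pairs are independent, since each depends only on the sets $A_u$ and $A_v$ of its own pair. Put $M=\lfloor h/10\rfloor$. The probability that some $Z$ has $M$ disjoint failing pairs is at most
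$$n^h\,n^{2M}\exp(-Mn^\delta)=o(1).$$
Assume that this does not occur.

Given $T$, start with $Z=T$. While two vertices of $L(x)\setminus Z$ are at distance more than $k$ in $G[L(x)\setminus Z]$, add both to $Z$. Suppose that this happens $M$ times. The resulting set $Z$ has at most $h/20+h/5=h/4$ vertices. All $M$ discarded pairs fail for this $Z$, because a walk through $L(d)\setminus Z$ would have been available when the pair was discarded. This contradicts our assumption.

The process therefore stops with $|Z|\le h/4\le|L(x)|/4$, and $L(x)\setminus Z$ is the required club. □

### A.7. Proof of Theorem 1

By Lemma 1(ii), each $x_k$ is continuous in $d$. Hence $\gamma_s$ is continuous at every admissible $\beta$. For $s=2$ and $\beta=0$, this uses $1-x_2(d_0)=d_0$.

*Upper bound.* By (7), for each fixed $\varepsilon>0$, w.h.p. all vertices of $G\setminus T_b$ lie in $V_{\min\{d+\varepsilon,d_0\}}$. By continuity, it suffices to bound the $s$-clubs of $G[V_d]$.

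Take $R=V_d$, fix $0<x<x'<x_s$, and put
$$y_j=f^j(x),\qquad U_j=\{u\in V_d:w_u>n^{y_j}\},\qquad X=\bigcup_{j=0}^rB_j(U_j;R).$$
By Lemma 2, w.h.p. every vertex of $V_d\setminus X$ is $x'$-light, and every ball $B_r(v;R)$ with $v\in V_d$ has $\tilde O(n^{f^{r-1}(d)})$ vertices. Applying Lemma 3 to the part of a club outside $X$ gives
$$\bar\omega_s(G[V_d])\le|X|+\tilde O(n^{f^{r-1}(d)}).$$
We have $f^{r-1}(d)\le(1+(r-1)\lambda)d$ by (4), and $f^{r-1}(d)\le1-x_s$ by Lemma 1(iii). It remains to bound $|X|$.

(i) If $d<d_s$, then $x_s>d$. Choosing $x>d$ makes $X$ empty.

(ii) If $d_s<d<d_{s-2}$, then $x_s>\sigma d$. Choose $x>\sigma d$, so that $U_j$ is empty for $j\ge1$. Then $|X|\le n^{1-(\tau-1)x}$.

(iii) If $d\ge d_{s-2}$, we show that $|X|=\tilde O(n^{1-x})$. This bound holds for $U_0$. If $j\ge1$ and $U_j$ is nonempty, then $y_j<d$, so $y_{j-1}=\sigma y_j$. By (5), $w(U_j)=O(n^{1-y_{j-1}})$, and $1-y_{j-1}\ge1-\sigma d\ge d$. Lemmas 2 and 1(i) give
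$$|B_j(U_j;R)|=\tilde O\big(n^{f^{j-1}(1-y_{j-1})}\big)=\tilde O(n^{1-x}).$$

Letting $x$ approach $x_s$ proves the upper bound.

*Lower bound.* The following three constructions work w.h.p. for all $T$ with $|T|\le b$ simultaneously. They use the fact that $b=o(|L(d')|)$ for each fixed $d'<d$.

*Balls.* Suppose $d\le d_{s-2}$, and fix $d'<d$ close to $d$. Choose a largest $Y\subseteq L(d')$ with $|N(Y)\setminus T|\le\kappa n^{d'}|Y|/16$. Lemma 4(ii) implies $|Y|=O(bn^{-d'})$. By the choice of $Y$, every $A\subseteq L(d')\setminus Y$ satisfies
$$|N(A)\setminus T|\ge\kappa n^{d'}|A|/16.$$

If $r=1$, let $A$ consist of one vertex of $L(d')\setminus(T\cup Y)$. If $r\ge2$, then $d'<1/2$. Apply Lemma 4(iii) to $G[L(d')]$ with $Z=T\cup Y$, and let $A$ be the ball of radius $r-1$ around a vertex of $G[W]$. Since $d'<d_{s-2}\le d_{r-1}$, we have $1-(\tau-1)d'>(r-1)\lambda d'$, and so $|A|=\tilde\Omega(n^{(r-1)\lambda d'})$.

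In both cases, $N[A]\setminus T$ lies in a ball of radius $r$ of $G\setminus T$. This ball is an $s$-club of size $\tilde\Omega(n^{(1+(r-1)\lambda)d'})$.

*Cores.* Suppose $d_s<d<d_{s-2}$. Apply Lemma 5 with $k=s$, with $d'<d$ close to $d$, and with $x$ slightly above $x_s(d')$. It gives an $s$-club of $G\setminus T$ whose exponent is arbitrarily close to $1-(\tau-1)x_s$.

*Cores with surrounding layers.* Suppose $d>d_{s-2}$. Let $k$ be the least positive integer with $k\equiv s\pmod2$ and $d>d_k$. Put $j=(s-k)/2\ge1$, so that $x_s=\sigma^jx_k$.

For a suitable $a_0<d$ arbitrarily close to $x_k$, the graph $G\setminus T$ has a $k$-club $S_0$ containing at least half of $L(a_0)$. For $k=1$, this holds because $L(a_0)$ is a clique when $a_0>1/2$ and $n$ is large. For $k\ge2$, we have $d_k<d\le d_{k-2}$, and it follows from Lemma 5 as above.

Define $S_{i+1}=N[S_i]\setminus T$. Then $S_i$ is a $(k+2i)$-club. Choose $a_{i+1}\in(\sigma a_i,a_i)$ close to $\sigma a_i$. We claim that $S_i$ contains at least half of $L(a_i)$ for $i\le j-1$.

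Assume this for $i$, and put $A=S_i\cap L(a_i)$. The quantity $|A|\min\{1,\kappa n^{a_i+a_{i+1}-1}\}$ grows as a power of $n$. By Lemma 4(i), fewer than $|A|$ vertices of $L(a_{i+1})$ lie outside $N[A]$. Both $|A|$ and $|T|$ are $o(|L(a_{i+1})|)$, which proves the claim.

Finally, Lemma 4(ii) gives $|S_j|=\Omega(n^{1-\sigma a_{j-1}})$. This exponent is arbitrarily close to $1-x_s$. The three constructions cover all cases of the theorem. □

### A.8. Proof of Proposition 1

Write $\varphi=\varphi(b)$. Both $D$ and $\nu$ grow as powers of $n$. Since $d<d_s$ and $b=\Theta(n\nu/D^2)$,
$$D^2\nu^{s-1}=o(n)\qquad\text{and}\qquad\nu^s=o(b).\tag{9}$$

Comparison with an integral gives $\kappa\sum_{i>b}w_i^2/n\le\nu$. In a breadth-first search of $G'$, a layer of weight $t$ is therefore followed by a layer of expected weight at most $t\nu$ and expected size at most $\kappa\mu t$. All weights are at most $D$. By (6) with $\xi=1/\log n$, w.h.p. all $v$ and $j\le s$ satisfy
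$$w(B_j^{G'}(v))\le(1+o(1))D\nu^j,\qquad|B_{j+1}^{G'}(v)|\le(1+o(1))\kappa\mu D\nu^j.\tag{10}$$
This proves the bound on balls of radius $r$. It also shows that balls of radius $r-1$ have $O(\varphi/\nu)$ vertices, a bound that is immediate for $r=1$.

We next show that w.h.p., uniformly over distinct vertices $u,v$ of $G'$,
$$|N(u)\cap B_{s-1}^{G'\setminus u}(v)|\le2\log^2n,\tag{11}$$
$$|B_r^{G'}(u)\cap B_s^{G'\setminus u}(v)|=o(\varphi).\tag{12}$$
Condition on $G'\setminus u$. We may assume that this graph satisfies the bounds (10), and the edges at $u$ remain independent.

The left side of (11) has mean $O(D^2\nu^{s-1}/n)=o(1)$, so (6) gives (11). For (12), put $U=B_s^{G'\setminus u}(v)$. The left side is at most
$$\sum_{a\in V(G')\setminus\{u\}}\mathbf 1[ua\in E]\;|B_{r-1}^{G'\setminus u}(a)\cap U|.$$
Each summand is $O(\varphi/\nu)$, and the mean is at most
$$\frac{\kappa D}n\sum_{t\in U}w\big(B_{r-1}^{G'\setminus u}(t)\big)=O\Big(\frac Dn\cdot D\nu^{s-1}\cdot D\nu^{r-1}\Big)=o(\varphi).$$
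Hence (6) gives (12).

Fix $d'\in(d,d_s)$ and $x\in(d',x_s(d'))$. With $R=V\setminus[b]\subseteq V_{d'}$, Lemma 2 shows that w.h.p. every vertex of $G'$ is $x$-light. Lemma 3 therefore applies to every nonempty subset of every $s$-club of $G'$.

Let $K$ be an $s$-club of $G'$ with $|K|\ge\varepsilon\varphi$. Call $u$ a *center* if $|K\cap B_r^{G'}(u)|\ge\varepsilon\varphi/C$, and let $J$ be the set of centers. Then
$$|K\setminus B_r^{G'}(J)|<\varepsilon\varphi,$$
since otherwise Lemma 3 would produce a center whose ball meets this uncovered set. In particular, $J$ is nonempty.

Let $u\in J$ and $v\in K\setminus\{u\}$. By (12) and the bound on balls of radius $r-1$, some $t\in K$ is at distance exactly $r$ from $u$ in $G'$ and lies outside $B_s^{G'\setminus u}(v)$. Every $v$–$t$ path of length at most $s$ in $G'$ passes through $u$. One such path lies in $G[K]$. Hence $u\in K$, and $v$ is within distance $s-r$ of $u$ in $G[K]$. For even $s$, this proves (i).

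For odd $s$, suppose that $v$ is also a center. By what was just shown, $v$ is joined to $t$ by a path of length at most $r+1$. This path passes through $u$, so $u$ and $v$ are adjacent. Thus $J$ is a clique, which proves (ii). □

### A.9. Proof of Theorem 2

Fix a small $\varepsilon>0$. We write $o_\varepsilon(1)$ for a quantity that tends to zero when first $n\to\infty$ and then $\varepsilon\to0$. Implied constants may depend on $\varepsilon$.

*Upper bound.* Put $b'=\lfloor(1-\varepsilon)b\rfloor$. By (7), w.h.p. $G\setminus T_b$ is an induced subgraph of $G\setminus[b']$. The latter graph has $O(\nu^3)$ triangles in expectation, which is $o(b)$ for $s\ge3$ by (9). Hence w.h.p. $|T_b^+|=(1+o(1))b$.

For odd $s$, the graph $G\setminus T_b^+$ is triangle-free, so the clique $J$ in Proposition 1 has at most two vertices. For either parity, the proposition gives
$$\bar\omega_s(G\setminus T_b^+)\le(\chi+\varepsilon+o(1))\varphi(b')=(1+o_\varepsilon(1))\chi\varphi(b).$$
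The policy $T^+_{b'}$ respects the budget $b$, so the same upper bound holds for $F_s(b)$.

*Lower bound.* We show that w.h.p. every $T$ with $|T|\le b$ satisfies
$$\rho_s(G\setminus T)\ge(1-o_\varepsilon(1))\chi\varphi(b).\tag{13}$$
This completes the proof, since (13) also covers $T_b^+$ when applied with budget $\lceil(1+\varepsilon)b\rceil$.

Let $G''=G\setminus[\lfloor\varepsilon b\rfloor]$ and $Q=\{i:\varepsilon b<i\le b/\varepsilon\}$. Weights in $Q$ are $\Theta(D)$. By (9), $p_{ij}=\kappa w_iw_j/n$ throughout $G''$. Property (11) holds w.h.p. for $G''$.

For $Y\subseteq Q$ put $\nu(Y)=\kappa\sum_{j\in Y}w_j^2/n$. We claim that w.h.p., for every $Y\subseteq Q$, all but $b/\sqrt\nu$ vertices $i\in Q$ satisfy
$$w(N(i)\cap Y)\ge w_i(\nu(Y)-\varepsilon\nu).\tag{14}$$
Fix $Y$ and a set $I\subseteq Q$ with $|I|\ge b/\sqrt\nu$. When grouped by edges, $\sum_{i\in I}w(N(i)\cap Y)$ is a sum of independent variables of size $O(D)$. Its mean is $w(I)(\nu(Y)-o(\nu))=O(|I|D\nu)$. By (6), all vertices of $I$ violate (14) with probability $\exp(-\Omega(b\sqrt\nu))$. There are at most $4^{b/\varepsilon}$ choices of $Y$ and $I$, so the claim follows.

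Also by (6), w.h.p. each $i\in Q$ has degree at least $(1-\varepsilon)\kappa\mu w_i$ in $G''$, and each vertex of $G''$ has $O(\nu)$ neighbors in $Q$.

Now let $T$ be given. Only $O(b\nu)=o(bD)$ edges of $G''$ join $T$ to $Q$. Hence all but $o(b)$ vertices $i\in Q\setminus T$ have degree at least $(1-2\varepsilon)\kappa\mu w_i$ in $G''\setminus T$. Let $Y_1$ be the set of these vertices. For $1\le j<r$, let $Y_{j+1}$ consist of the vertices of $Y_j$ that satisfy (14) with $Y=Y_j$.

Each $Y_j$ omits at most $(1+\varepsilon)b$ vertices of $Q$. Since the weights are decreasing,
$$\nu(Y_j)\ge\frac\kappa n\sum_{(1+3\varepsilon)b<i\le b/\varepsilon}w_i^2=(1-o_\varepsilon(1))\nu.$$
Moreover, $Y_r$ contains at least $\varepsilon b$ vertices with index at most $(1+4\varepsilon)b$, each of weight at least $(1-o_\varepsilon(1))D$. For even $s$, choose one of them as a root. For odd $s$, choose two adjacent ones as roots. Such a pair exists by Lemma 4(i), since $bD^2/n=\Theta(\nu)$.

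Grow a tree from the root or root edge by expanding one leaf at a time, in order of depth. Roots have depth zero. A leaf at depth $j<r-1$ lies in $Y_{r-j}$ and receives as children all its neighbors in $Y_{r-j-1}$ that are not yet in the tree. A leaf at depth $r-1$ receives all its neighbors in $G''\setminus T$ that are not yet in the tree.

When a leaf $u$ is expanded, the rest of the tree is empty or lies within distance $\lceil s/2\rceil\le s-1$ of a root in $G''\setminus u$. By (11), at most $2\log^2n$ neighbors of $u$ are already in the tree. Their number is $o(D)$ and their weight is $o(D\nu)$.

Each of the first $r-1$ levels therefore multiplies the total weight by at least $(1-o_\varepsilon(1))\nu$. The last level has at least $(1-o_\varepsilon(1))\chi\kappa\mu D\nu^{r-1}$ vertices, which proves (13). □

### A.10. Proof of Theorem 3

*Part (a).* The minimum of $\Lambda(n/b)^q+\alpha b$ is $z^*=\alpha(1+1/q)b^*$. Since $\beta^*>\beta_s$, Theorem 2 shows that $T^+_{\lceil b^*\rceil}$ has cost $(1+o(1))z^*$.

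For the lower bound, we need only consider sets $T$ with $\alpha|T|\le z^*$. Fix $\varepsilon>0$, and apply Theorem 2 to the finitely many budgets $b_i=\lceil i\varepsilon b^*\rceil$, $i\ge1$, needed to cover this range. If $i$ is least with $|T|\le b_i$, then
$$\rho_s(G\setminus T)+\alpha|T|\ge(1-o(1))\Lambda(n/b_i)^q+\alpha(b_i-\varepsilon b^*-1)\ge(1-\varepsilon-o(1))z^*.$$
This proves the asymptotic formula for both optimal values.

Now let $s=2$, so that $\beta^*=1/\tau$, and let $T$ be optimal for (1). Both $|T|$ and the maximum degree of $G\setminus T$ are $O(n^{1/\tau})$. Hence every vertex outside $T$ has degree $O(n^{1/\tau})$ in $G$. By the degree estimates of Section A.1, $T$ contains $[b]$ for $b=\lfloor c_0n^{1/\tau}\rfloor$, where $c_0>0$ is a fixed constant.

Theorem 2 gives $\rho_2(G\setminus T)=\Omega(n^{1/\tau})=\Omega(\varphi(b))$. By Proposition 1(i), a maximum 2-club of $G\setminus T$ therefore has radius one. Thus $\bar\omega_2(G\setminus T)=\rho_2(G\setminus T)$, so $T$ is an optimal policy and $z_{2,\alpha}=z^{\rm ball}_{2,\alpha}$.

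*Part (b).* Since $\tau<\tau_s$,
$$g:=\beta_s-(1+(r-1)\lambda)d_s>0.$$
For $\beta$ slightly above $\beta_s$, we have $\gamma_s(\beta)<\beta$. By Theorem 1, the policy $T_{\lceil n^\beta\rceil}$ then costs $O(n^\beta)$.

For $\beta$ slightly below $\beta_s$, we have $x_s<d$, so $\gamma_s(\beta)\ge1-(\tau-1)x_s>\beta$. Every policy then either deletes more than $n^\beta$ vertices or leaves an $s$-club with more than $n^\beta$ vertices. This proves the first assertion.

For the second assertion, choose $d_-<d_s$ with $1-(\tau-1)d_-\le\beta_s+g/8$. By (3), $x_s(d_-)>d_s$. We can therefore choose $d_+\in(d_s,d_0)$ with
$$d_+<x_s(d_-)\qquad\text{and}\qquad(1+(r-1)\lambda)d_+<\beta_s-g/2.$$
Put $G_+=G[V_{d_+}]$ and $M=n^{\beta_s-g/2}$. By Lemma 2, w.h.p. every ball of radius $r$ around a vertex of $G_+$ has at most $M$ vertices.

Next take the relays $R=V_{d_-}$, and fix $x\in(d_+,x_s(d_-))$. By Lemma 2 with $d=d_-$ and $y=d_+$, w.h.p. every vertex of $G_+$ is $x$-light. By Lemma 3, every set of pairwise close vertices of $G_+$ then has at most $CM$ members.

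Fix a graph $G$ with these properties, and any family of at most $\exp(n^c)$ constraints (2), where $c<g/8$. For a constraint given by $(S,H)$, put $Z=(S\setminus H)\setminus R$.

Let $T$ contain all of $V\setminus V_{d_+}$, and each vertex of $V_{d_+}\setminus R$ independently with probability $n^{-g/4}$. The random part has expected size at most $n^{\beta_s-g/8}$. A set $Z$ with $|Z|\ge n^{3g/8}$ is missed by $T$ with probability at most $\exp(-n^{g/8})$. By Markov's inequality and a union bound, we can fix $T$ that meets every such set $Z$ in the family and satisfies
$$|T|\le n^{1-(\tau-1)d_+}+2n^{\beta_s-g/8}.\tag{15}$$

We claim that $T$ and $\theta=2n^{\beta_s-g/8}$ form a feasible solution. First, $\rho_s(G\setminus T)\le2M\le\theta$. Next, consider a constraint $(S,H)$ in the family. If $T$ meets $S\setminus H$, its right side is nonpositive. Otherwise its right side is $|S\setminus T|$, and we have $S\setminus H\subseteq V_{d_+}$ and $|Z|<n^{3g/8}$.

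In the latter case, let $K=(S\setminus T)\setminus B_r^{G_+}(Z)$. For distinct $u,v\in K$, heredity implies that $(S\setminus H)\cup\{u,v\}$ is an $s$-club. Hence $G_+$ contains a $u$–$v$ path of length at most $s$ with internal vertices in $S\setminus H$. Each vertex of this path is within distance $r$ of $u$ or $v$, so the path avoids $Z$. Its internal vertices are therefore relays.

The vertices of $K$ are thus pairwise close, and
$$|S\setminus T|\le|Z|M+CM\le\theta.$$
This proves feasibility.

Since $d_+>d_s$, inequality (15) gives $\theta+\alpha|T|\le n^{\beta_s-\delta}$ for a fixed $\delta>0$ that does not depend on $c$. Because $z_{s,\alpha}=n^{\beta_s+o(1)}$ w.h.p., any positive $c<\min\{\delta,g/8\}$ satisfies the assertion. □
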